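# Regime-Cost Recovery as Super-Resolution under an Inexact Value Anchor

Claude

*Autonomous unpublished manuscript*

## Abstract

Shared-anchor models explain sequential choices by a common action value minus the costs of a persistent hidden regime. The anchor is estimated, so its error enters the recovered costs. We determine how large this effect can be. Consider $K\ge2$ regimes, redrawn on average every $L$ decisions, and a history-dependent anchor error of root-mean-square size $\varepsilon\le1/2$. We construct two models with exactly the same law of records whose regime costs differ by order
$$\varepsilon+(\varepsilon L^{1-K})^{1/(2K-1)}.$$
We prove a matching upper bound for bounded scores, regime frequencies bounded below, finitely many recurring cost contexts, known $L$ above a constant, and trajectories of at least $L$ decisions. The anchors may depend on the entire history. Under these conditions we also obtain the sharp dependence on the separation $\gamma$ between regimes. Worst-case cost error is proportional to anchor error exactly when $L\max(\gamma,\varepsilon)^2$ is bounded below. The proofs relate cost recovery to super-resolution with bandwidth $\sqrt L$.

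## 1 Introduction

Treatment records often show lasting differences in action preference. Anonymous (2027) represents them as switching, regime-specific costs subtracted from a shared value anchor. The anchor is computed first, from learned physiological dynamics. The costs are then fitted and read as explanations of behavior.

Suppose, for example, that an estimated anchor slightly overvalues a drug after that drug has been given several times. Such dependence is possible because the estimated patient state is computed from past treatments. The error predicts runs of similar decisions, as a persistent regime would. An analyst needs to know how far it can move the fitted regimes.

The available guarantee is linear. Theorem 3 of Anonymous (2027) bounds the cost error of regime $u$ by
$$\varepsilon_Q+C\sqrt{R_u},\tag{1}$$
where $\varepsilon_Q$ is the anchor error and $R_u$ is the divergence between aligned regime-specific emissions. As that paper points out, $R_u$ differs from the excess negative log-likelihood (NLL) of the mixture, which is what validation compares. Inverse bounds for hidden Markov models do start from observable fit (Abraham et al., 2023; Pham et al., 2026). They hold the spectral gap or the horizon fixed and have no offset that responds to past actions. Appendix A reviews this work.

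We find the best bound that can replace (1) when only observable fit is known. It is not linear. A small change in the anchor can cancel the entire observable effect of a much larger change in the costs, at every history and over any horizon. Persistence limits this cancellation at a rate we determine.

The main obstacle in both directions is feedback. For the lower bound, correcting the anchor changes the regime filter, which then requires further correction. We show that these changes accumulate as a martingale. For the upper bound, each history leads to a different statistical experiment. We show that all these experiments have the same resolving power, up to constants, because rejection sampling removes a shared softmax offset.

## 2 Setting

### 2.1 Sequential decisions

A trajectory has $M$ equally spaced decisions among $A\ge2$ actions. The pre-action history is $H_m$, and the cost context $\xi_m\in\Xi$ is a function of it. New observations are drawn from a kernel that depends only on $(H_m,a_m)$. This kernel and the law of $H_1$ form the *observation mechanism*, which is common to all models being compared.

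A model $(q,c,\pi,\mu)$ has anchor vectors $q_m=q_m(H_m)$ and costs $c_1,\dots,c_K$, with $K\ge2$. Anchors and costs are centered over actions and bounded in absolute value by $B$. With the inverse temperature absorbed into the scores,
$$\Pr(a_m=a\mid H_m,u_m=u)\propto\exp\{q_m(a)-c_u(\xi_m,a)\}.\tag{2}$$
The first regime has law $\mu$, independently of $H_1$. Transitions follow the clinical kernel of Anonymous (2027):
$$\Pi=\alpha I+(1-\alpha)\mathbf 1\pi^\top,\qquad \alpha=1-1/L,\qquad L\ge1.$$
Thus the regime is *refreshed* from $\pi$ with probability $1/L$ between decisions. For gap $\Delta$ and memory scale $\tau\gg\Delta$, we have $L\approx\tau/\Delta$.

Fix $0<\pi_0<1/K$. A model is **$\gamma$-separated** if $\pi_u\ge\pi_0$ for all $u$ and $\|c_u-c_v\|_\infty\ge\gamma$ for $u\ne v$. We allow $\gamma=0$.

### 2.2 Anchor error, fit, and cost error

We compare a true model, with law of records $P$, to a fitted model $(\hat q,\hat c,\hat\pi,\hat\mu)$, with law $\hat P$. Both have the same $K$ and $L$. Expectations are under $P$. Define
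$$\varepsilon_Q^2=\frac1M\sum_{m=1}^M\mathbb E\|\hat q_m-q_m\|_\infty^2,\qquad R=\frac{\mathrm{KL}(P\|\hat P)}M,\qquad d=\max_u\min_v\|c_u-\hat c_v\|_\infty.$$
Here $R$ is the population excess NLL per decision, and $d$ measures the worst-recovered true regime. Our bounds use the function
$$\Psi_\Omega(\eta,\gamma)=\eta+\min\left\{\frac{\eta}{(\gamma\Omega)^{2K-2}},\ \left(\frac{\eta}{\Omega^{2K-2}}\right)^{1/(2K-1)}\right\}.\tag{3}$$
The first entry of the minimum is read as infinite when $\gamma=0$.

## 3 Model Analysis

### 3.1 Scope of the results

Appendix B contains the formal statements and proofs.

**Different costs with identical behavior.** Let $B\ge2$, $\varepsilon\le1/2$ and $\gamma\le1/K$. Theorem 3 constructs $\gamma$-separated models with
$$R=0,\qquad\varepsilon_Q\le\varepsilon,\qquad d\gtrsim\Psi_{\sqrt L}(\varepsilon,\gamma).$$
It applies to every observation mechanism, every true anchor bounded by $B-1$, and every bounded feature dictionary with a nonzero action contrast. If the error must be at most $\varepsilon$ at every history, the lower bound holds with $\Psi_L$. For a dataset of $T$ decisions, it holds with $\Psi_{\sqrt{L\log T}}$ if the two laws may differ by $1/T$ in total variation (Corollary 4).

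**A matching guarantee.** Suppose that the true model is $\gamma$-separated, that the cost contexts are finite and recurrent, and that $M\ge L\ge L_0$ for a constant $L_0$. Theorem 7 gives
$$d\lesssim\Psi_{\sqrt L}\big(\varepsilon_Q+\sqrt R,\ \gamma\big).\tag{4}$$
Neither anchor needs to be stationary or to forget its past.

**The roles of memory and persistence.** In this setting, an error that depends only on the current cost context enters linearly (Corollary 8). The amplification in (3) therefore comes from dependence on the rest of the history. The threshold $L_0$ cannot be removed (Proposition 9).

### 3.2 Consequences for audit

Assume the conditions of both theorems. Give an analyst the exact law of the records and an anchor, bounded by $B-1$, whose error is at most $\varepsilon$. Either model in Theorem 3 could be the truth, so every procedure has Hausdorff error at least $d/2$ on one of the two sets of costs. Conversely, the analyst can return any $\gamma$-separated model consistent with this information. Applying (4) in both directions bounds its Hausdorff error. The best worst-case error with unlimited data is therefore of order $\Psi_{\sqrt L}(\varepsilon,\gamma)$.

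With $\gamma_*=(\varepsilon L^{1-K})^{1/(2K-1)}$, there are three cases.

| Conditions | Optimal cost error, up to constants |
|---|---|
| $L\max(\gamma,\varepsilon)^2\ge1$ | $\varepsilon$ |
| Otherwise, and $\gamma\ge\gamma_*$ | $\varepsilon\,(\gamma^2L)^{1-K}$ |
| Otherwise, and $\gamma<\gamma_*$ | $\gamma_*$ |

The clinical models of Anonymous (2027) use three and four regimes. At fixed persistence and without separation, the corresponding worst-case rates are $\varepsilon^{1/5}$ and $\varepsilon^{1/7}$. No held-out score distinguishes the two explanations in Theorem 3, since all their predictions agree.

## 4 Conclusion

The linear guarantee (1) does not survive the replacement of component divergence by excess NLL, even when the excess is zero. For finite recurrent contexts and sufficiently persistent regimes, (4) is a replacement that is sharp in anchor error, separation, and persistence. Reading regime profiles at the accuracy of the anchor is justified in the worst case only when $L\max(\gamma,\varepsilon)^2\gtrsim1$.

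## A Related Work

The closest general inverse bounds are those of Pham et al. (2026). For Gaussian hidden Markov models at a fixed horizon, they bound emission-center error by Hellinger error times $\gamma^{-(2K-2)}$. They prove sharpness and refine the exponent by cluster size. Abraham et al. (2023) obtain minimax rates for two multinomial states with a fixed lower bound on the spectral gap. Wei & Nguyen (2022) obtain square-root gains in sequence length for mixtures of product laws, locally around a fixed mixing measure. We use a more restricted transition kernel than the first two papers. In return, our bounds are uniform in the horizon, are jointly sharp in persistence and separation, and allow misspecified offsets with arbitrary feedback.

The exponents $2K-2$ and $1/(2K-1)$, and the moment matching behind them, are known from finite mixtures (Heinrich & Kahn, 2018; Wu & Yang, 2020) and super-resolution (Donoho, 1992; Batenkov et al., 2021). The middle row of our table is the node error of Batenkov et al. at bandwidth $\sqrt L$ and noise level $\varepsilon\sqrt L$. Our contribution is to show that anchor error acts as noise of this size at this bandwidth, and that it can make the observable laws exactly equal. Propositions 2 and 6 are the main new steps.

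Confounding between heterogeneity and state dependence is classical (Heckman, 1981). Bonhomme et al. (2023) show that unrestricted feedback can prevent point identification in binary panels. We quantify a related ambiguity when the unmodeled dependence is small. Our proofs borrow the share inversion of Berry (1994), the Poisson product estimator (see Beskos et al., 2006), and the reward-stack representation of adaptive sampling (Lattimore & Szepesvári, 2020).

## B Theoretical Properties and Proofs

### B.1 Notation and cited inequalities

Put $n=2K-1$. For a signed measure $\sigma$, write $\sigma(f)=\int f\,d\sigma$ and let $\|\sigma\|_1$ be its total mass in absolute value. The Euclidean norm is $|\cdot|$. The $L^s(P)$ norm of a random variable is $\|\cdot\|_{(s)}$, applied to the maximum norm for random vectors. For $s\in[2,\infty]$, set
$$\Omega_s=\sqrt{L\min(s,L)}.$$
Constants in $C$, $\lesssim$ and $\asymp$ depend only on $K,A,B,\pi_0$. From B.3 onward they may also depend on $|\Xi|,r,\kappa$ in Assumption 1. We use two published inequalities.

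* **Rio (2009).** Martingale differences $D_i$ satisfy $\|\sum_iD_i\|_{(s)}^2\le(s-1)\sum_i\|D_i\|_{(s)}^2$ for $2\le s<\infty$.
* **Turán's lemma (Nazarov, 1993).** Let $F(t)=\sum_{j=0}^{n}z_je^{i\lambda_jt}$ with real $\lambda_j$, and let $I\subset I'$ be intervals. Then $\sup_{I'}|F|\le(C|I'|/|I|)^n\sup_I|F|$ for an absolute constant $C$.

### B.2 Observationally equivalent models

In this subsection $B\ge2$. Fix any observation mechanism, an anchor $q$ bounded by $B-1$, and an action-centered feature $g$ with $\|g\|_\infty=1$. For signed measures on $[-1,1]$, put $\|\sigma\|_*=\max_{1\le j\le n}|\sigma(y^j)|$.

**Lemma 1 (Control by moments).** *If $\sigma$ has total mass zero and is supported on at most $2K$ points of $[-1,1]$, then $|\sigma(f)|\lesssim\|f\|_{C^n[-1,1]}\|\sigma\|_*$.*

*Proof.* Interpolate $f$ on the support in Newton form. A divided difference of order $j$ is at most $\sup|f^{(j)}|/j!$ in absolute value. The interpolant thus has degree at most $n$ and coefficients $\lesssim\|f\|_{C^n}$. Integrate it against $\sigma$. □

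**Proposition 2 (Absorbing a change of regimes into the anchor).** *There is a constant $b_0\in(0,1]$ with the following property. Let $s\in[2,\infty]$ and $b=b_0/\Omega_s$. Let $\nu=\sum_{u=1}^K\pi_u\delta_{y_u}$ and $\hat\nu=\sum_{u=1}^K\hat\pi_u\delta_{\hat y_u}$ be probability measures on $[-1,1]$. There are centered vectors $v_m(H_m)$ with $|v_m|\le1$ such that*
$$\big(q,(by_ug)_u,\pi,\pi\big)\quad\text{and}\quad\big(q+v,(b\hat y_ug)_u,\hat\pi,\hat\pi\big)$$
*have the same law of records at every horizon, and*
$$\sup_m\|v_m\|_{(s)}\lesssim b\|\nu-\hat\nu\|_*.$$

*Proof.* We define $v_m$ recursively. The earlier corrections determine the two pre-action filters $\rho_m,\hat\rho_m$, which we view as measures on $[-1,1]$. Put $\sigma_m=\rho_m-\hat\rho_m$, so that $\sigma_1=\nu-\hat\nu$, and let
$$e_y^v=\operatorname{softmax}\{q_m+v-by\,g(\xi_m,\cdot)\},\qquad p=\rho_m(e^0).$$
For $|v|\le1$, the coordinates of $e_y^v$ are at least a constant $p_0>0$ and are Lipschitz in $v$. The function $y\mapsto e_y^0(a)-p(a)$ has $C^n$ norm $\lesssim b$. Lemma 1 gives
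$$\big|\sigma_m\big(y^j\{e_y^0(a)-p(a)\}\big)\big|\lesssim b\|\sigma_m\|_*,\qquad0\le j\le n.\tag{5}$$

*Matching one prediction.* On centered vectors with $|v|\le1$, consider
$$\Phi(v)=\int\log\sum_a e^{q_m(a)+v(a)-by\,g(\xi_m,a)}\,\hat\rho_m(dy)-p\cdot v.$$
Its gradient is $\hat\rho_m(e^v)-p$. It is $p_0$-strongly convex, because the variance of a centered vector $z$ under $e_y^v$ is at least $p_0|z|^2$. By (5) with $j=0$,
$$|\nabla\Phi(0)|\lesssim b\|\sigma_m\|_*\le2b_0.$$
For small $b_0$ the gradient has norm below $p_0/2$. Then $\Phi>\Phi(0)$ on the unit sphere, so the unique minimizer $v_m$ is interior. It depends continuously on the inputs and satisfies
$$\hat\rho_m(e^{v_m})=p,\qquad|v_m|\le|\nabla\Phi(0)|/p_0\lesssim b\|\sigma_m\|_*.\tag{6}$$
The action probabilities now agree at every history. Hence the two laws of records are equal.

*Bounding the feedback.* After action $a=a_m$, both Bayes updates have denominator $p(a)$. They change $\sigma_m(y^j)$ by
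$$D_{m,j}=\frac{\sigma_m\big(y^j\{e_y^0(a)-p(a)\}\big)-\hat\rho_m\big(y^j\{e_y^{v_m}(a)-e_y^0(a)\}\big)}{p(a)}.$$
The numerators sum to zero over $a$, so $\mathbb E[D_{m,j}\mid H_m]=0$. Equations (5) and (6) give $|D_{m,j}|\lesssim b\|\sigma_m\|_*$. Including the refresh step,
$$\sigma_{m+1}(y^j)=\alpha\{\sigma_m(y^j)+D_{m,j}\}+(1-\alpha)\sigma_1(y^j),$$
and therefore
$$\sigma_m(y^j)=\sigma_1(y^j)+\sum_{i<m}\alpha^{m-i}D_{i,j}.$$

Let $X=\sup_m\big\|\|\sigma_m\|_*\big\|_{(s)}\le2$. Both $\sum_{i\ge1}\alpha^i$ and $\sum_{i\ge1}\alpha^{2i}$ are at most $L$. Use Rio's inequality when $s\le L$ and the triangle inequality otherwise. Summing over $j$ gives
$$X\le\|\sigma_1\|_*+Cb\,\Omega_sX=\|\sigma_1\|_*+Cb_0X.$$
For small $b_0$ we obtain $X\le2\|\sigma_1\|_*$. Now apply (6). □

**Theorem 3 (Lower bound at zero excess NLL).** *Let $L\ge1$, $s\in[2,\infty]$, $0<\varepsilon\le1/2$ and $0\le\gamma\le1/K$. There are two $\gamma$-separated models, the first with anchor $q$, whose costs are multiples of $g$, whose laws of records agree at every horizon, and for which*
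$$\sup_m\|\hat q_m-q_m\|_{(s)}\le\varepsilon,\qquad d\gtrsim\Psi_{\Omega_s}(\varepsilon,\gamma).$$

*Proof.* We give two constructions and take the one with larger $d$.

For the first, use uniform weights and set $c_u=(u/K)g$, $\hat c_u=c_u+\varepsilon g$ and $\hat q=q+\varepsilon g$. The scores agree, and regime 1 shows that $d\ge\varepsilon$.

For the second, let $\nu^0$ be uniform on $x_u=u/(2K)$, $1\le u\le K$. Consider the map from $K$ weights and $K$ nodes to the moments of orders $0,\dots,n$. Its Jacobian at $\nu^0$ is invertible, since a polynomial of degree at most $n$ with $K$ distinct double zeros vanishes. By the inverse function theorem, there is a constant $\lambda_0>0$ such that each $\lambda\in[0,\lambda_0]$ has a probability measure $\nu^\lambda$ with these properties:

* its moments of order below $n$ equal those of $\nu^0$, and its $n$th moment is larger by $\lambda$;
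* its $K$ weights are at least $\pi_0$, and its nodes satisfy $|x_u^\lambda-x_u|\le1/(8K)$.

Integrating the monic polynomial $x^{K-1}\prod_u(x-x_u)$ against $\nu^\lambda-\nu^0$ shows that $\lambda\lesssim\max_u|x_u^\lambda-x_u|$. The node of $\nu^\lambda$ nearest to $x_u$ is $x_u^\lambda$.

Take $b$ from Proposition 2 and put
$$h=(\varepsilon b^{n-1})^{1/n},\qquad w=\max(h,4K\gamma).$$
The minimum in $\Psi_{\Omega_s}(\varepsilon,\gamma)$ is of order $h^n/w^{n-1}=\varepsilon(b/w)^{n-1}$. If $w>b$, the first construction suffices.

Otherwise set $\lambda=\lambda_1(h/w)^n$ for a small constant $\lambda_1\le\lambda_0$. Let $\nu,\hat\nu$ be $\nu^0,\nu^\lambda$ dilated by $w/b$. Then
$$\|\nu-\hat\nu\|_*=\lambda(w/b)^n=\lambda_1\varepsilon/b.$$
Proposition 2 gives equivalent models with anchor error at most $C\lambda_1\varepsilon\le\varepsilon$. Their costs are $wx_ug$ and $wx_u^\lambda g$. Within each model the gaps are at least $w/(4K)\ge\gamma$. Finally, $d\gtrsim w\lambda=\lambda_1h^n/w^{n-1}$. □

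Taking $s=2$ gives $\varepsilon_Q\le\varepsilon$ and $\Omega_s\asymp\sqrt L$. Taking $s=\infty$ gives $\Omega_s=L$. In that case the proof is pointwise, so the error bound holds at every history.

**Corollary 4 (Uniform errors and finite data).** *Let $L,\varepsilon,\gamma$ be as in Theorem 3. Consider independent trajectories with $T\ge3$ decisions in total. There are two $\gamma$-separated models with $\|\hat q_m-q_m\|_\infty\le\varepsilon$ at every history, whose data laws are within $1/T$ in total variation, and for which $d\gtrsim\Psi_{\sqrt{L\log T}}(\varepsilon,\gamma)$.*

*Proof.* Apply Theorem 3 with $s=2\log T$ and error $\varepsilon/e$. Replace $\hat q_m$ by $q_m$ wherever they differ by more than $\varepsilon$. The modified and unmodified models can be coupled until such a history occurs. By Markov's inequality, this happens in the dataset with probability at most $Te^{-s}=1/T$. □

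### B.3 Resolution within a persistent interval

**Assumption 1 (Recurrent cost contexts).** The set $\Xi$ is finite. There are an integer $r\ge1$ and $\kappa>0$ such that, from every history $H_m$, uniformly random actions give $\Pr(\xi\in\{\xi_m,\dots,\xi_{m+r-1}\})\ge\kappa$ for each $\xi\in\Xi$.

For example, the previous action is such a context, with $r=2$ and $\kappa=1/A$. The assumption does not restrict the variables entering the anchor.

Fix a reference action $a_0$. Represent a cost by
$$\theta_{\xi,a}=\frac{e^{-c(\xi,a)}}{\sum_{a'}e^{-c(\xi,a')}},$$
using the $D=|\Xi|(A-1)$ entries with $a\ne a_0$ as coordinates. This map is bi-Lipschitz on centered costs bounded by $B$. The emission (2) becomes
$$e_\theta(a)=\frac{\theta_{\xi_m,a}e^{q_m(a)}}{\sum_{a'}\theta_{\xi_m,a'}e^{q_m(a')}}.\tag{7}$$
Let $\Theta$ be the open set where all entries, including those for $a_0$, exceed $e^{-2B}/(2A)$. It contains a fixed neighborhood of the points representing costs bounded by $B$. Define the seminorm
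$$N_\Omega(\sigma)=\sup_{|\omega|\le\Omega}|\sigma(e^{i\omega\cdot\theta})|\le\|\sigma\|_1.$$

**Lemma 5 (Control by low frequencies).** *Let $\sigma$ be supported on at most $2K$ points of $\mathbb R^D$, and put $k_0=n+D+1$.*

*(a) If $\Omega'\ge\Omega$, then $N_{\Omega'}(\sigma)\lesssim(\Omega'/\Omega)^nN_\Omega(\sigma)$.*

*(b) Suppose $f$ is smooth on the $1/\Omega$-neighborhood of the support. If $|f|\le\zeta\le1$ and $|\partial^kf|\le\Omega^{|k|}$ there for all multi-indices of order $|k|\le k_0$, then $|\sigma(f)|\lesssim\zeta^{1/k_0}N_\Omega(\sigma)$.*

*Proof.* Part (a) is Turán's lemma along each ray from the origin.

For (b), rescale so that $\Omega=1$. Take a smooth bump $\chi_0$ supported in the open unit ball, with $\chi_0(0)=1$. Put $\chi(\theta)=1-\prod_j\{1-\chi_0(\theta-\theta_j)\}$, with the product over the atoms. Then $\sigma(f)=\sigma(\chi f)$. The support of $\chi$ has bounded volume, so the Fourier transform of $\chi f$ is $\lesssim\min\{\zeta,(1+|\omega|)^{-k_0}\}$. Fourier inversion and (a) give
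$$|\sigma(f)|\lesssim N_1(\sigma)\int\min\{\zeta,(1+|\omega|)^{-k_0}\}(1+|\omega|)^n\,d\omega.$$
Splitting at $1+|\omega|=\zeta^{-1/k_0}$ bounds the integral by $C\zeta^{1/k_0}$. □

Given a starting history and an anchor, let $Q_\theta$ be the law of the history $\ell$ decisions later when the regime is frozen at $\theta$. Write $Q\sigma=\int Q_\theta\,\sigma(d\theta)$. Anchors are extended by zero beyond the horizon when necessary.

**Proposition 6 (Equal resolution for all histories and anchors).** *Under Assumption 1 there is a constant $\ell_0$ such that, for $\ell\ge\ell_0$,*
$$\|Q\sigma\|_1\asymp N_{\sqrt\ell}(\sigma).$$
*This holds uniformly over starting histories, anchors bounded by $B$, and signed measures on at most $2K$ centered costs bounded by $B$.*

*Proof. Upper bound.* Let $Y$ be a statistic of the block with $|Y|\le1$, and put $F(\theta)=\mathbb E_\theta Y$. Fix $\theta\in\Theta$. For small complex $z$, formula (7) is holomorphic at $\theta+z$, sums to one over actions, and differs from $e_\theta$ by $O(|z|)$. Hence
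$$\sum_a\frac{|e_{\theta+z}(a)|^2}{e_\theta(a)}=1+\sum_a\frac{|e_{\theta+z}(a)-e_\theta(a)|^2}{e_\theta(a)}\le1+C|z|^2.$$
The observation kernels cancel from the likelihood ratio $W_z=\prod_me_{\theta+z}(a_m)/e_\theta(a_m)$. Successive conditioning gives $\mathbb E_\theta|W_z|^2\le e^{C\ell|z|^2}$. The holomorphic extension $F(\theta+z)=\mathbb E_\theta[YW_z]$ is therefore bounded on a polydisc with radius of order $\ell^{-1/2}$. Cauchy's estimates yield
$$|\partial^kF(\theta)|\lesssim\ell^{|k|/2},\qquad|k|\le k_0.\tag{8}$$
For large $\ell$, the $\ell^{-1/2}$-neighborhood of the atoms lies in $\Theta$. Apply Lemma 5(b) and take the supremum over $Y$.

*Removing the anchor.* Use auxiliary coins to accept decision $m$ with probability $e^{-q_m(a_m)-B}\in[e^{-2B},1]$. By (7), given the past and acceptance, the action has law $\theta_{\xi_m,\cdot}$.

The same process can therefore be generated as follows. For each $\xi$, draw an independent infinite stack $U_{\xi,1},U_{\xi,2},\dots$ of i.i.d. actions with law $\theta_{\xi,\cdot}$. At each decision, first draw whether it is accepted. If it is, use the next entry of stack $\xi_m$. If it is not, draw the action from its conditional law given rejection.

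All emission probabilities are bounded below on $\Theta$. By Assumption 1, each successive group of $r$ decisions thus contains an accepted decision in context $\xi$ with conditional probability at least a constant $\kappa'>0$. The number of entries read from each stack stochastically dominates $\mathrm{Binomial}(\lfloor\ell/r\rfloor,\kappa')$.

*Lower bound.* Draw independent Poisson variables $Z_\xi$ with mean $\lambda=\kappa'\ell/(2r)$. Let $G$ be the event that at least $Z_\xi$ entries are read from stack $\xi$, for every $\xi$. Chebyshev's inequality gives $\Pr_\theta(G^c)\lesssim1/\ell$ uniformly on $\Theta$.

For $|\omega|\le\sqrt\ell$, set $\omega_{\xi,a_0}=0$ and
$$V=\prod_\xi\prod_{j\le Z_\xi}\big(1+i\omega_{\xi,U_{\xi,j}}/\lambda\big).$$
The Poisson generating function gives
$$\mathbb E_\theta V=e^{i\omega\cdot\theta},\qquad\mathbb E_\theta|V|^2\le e^{\ell/\lambda}\lesssim1.$$
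On $G$ there are at most $\ell$ factors, so $|V|\le(1+\ell/\lambda^2)^{\ell/2}\lesssim1$.

The variable $V\mathbf 1_G$ is computed from the block, the coins, and the Poisson counts, without knowledge of $\theta$. Averaging over the coins and counts gives a bounded statistic of the block. Its mean $F$ satisfies (8) and $|\sigma(F)|\lesssim\|Q\sigma\|_1$. By Cauchy–Schwarz,
$$|F(\theta)-e^{i\omega\cdot\theta}|=|\mathbb E_\theta V\mathbf 1_{G^c}|\lesssim\ell^{-1/2}\quad\text{on }\Theta.$$
The exponential also satisfies (8). Apply Lemma 5(b) to the difference and take the supremum over $\omega$:
$$N_{\sqrt\ell}(\sigma)\le C\|Q\sigma\|_1+C\ell^{-1/(2k_0)}N_{\sqrt\ell}(\sigma).$$
For large $\ell_0$, the last term is absorbed into the left side. □

### B.4 Cost recovery from observable fit

**Theorem 7 (Matching upper bound).** *Under Assumption 1 there is a constant $L_0$ such that the following holds for $M\ge L\ge L_0$. For every $\gamma$-separated true model and every fitted model as in Section 2,*
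$$d\lesssim\Psi_{\sqrt L}(\eta,\gamma),\qquad\eta=\varepsilon_Q+\sqrt R.$$
*The initial distributions are arbitrary. The fitted model needs no separation and no lower bound on its weights.*

*Proof.* We measure $d$ and $\gamma$ in Euclidean $\theta$-coordinates, which changes only constants, and assume $d>0$. Put $\nu=\sum_u\pi_u\delta_{\theta_u}$, define $\hat\nu$ likewise, and let $\sigma=\nu-\hat\nu$.

*Step 1: comparing blocks.* Choose an integer $\ell\in[\ell_0,L/4]$. Write
$$\delta=\ell/L,\qquad J=\lfloor M/\ell\rfloor\ge4,\qquad N=N_{\sqrt\ell}.$$
Block $k\in\{0,\dots,J-1\}$ starts at decision $k\ell+1$. Let $\rho_k,\hat\rho_k$ be the two filters there, viewed as measures on $\Theta$, and put $\sigma_k=\rho_k-\hat\rho_k$.

Let $P_k,\hat P_k$ be the laws of the block given its starting history. Let $\tilde P_k$ be the law obtained by starting from $\rho_k$ and using the true costs and transitions with the anchor $\hat q$. Set
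$$t_k=\mathbb E\|P_k-\tilde P_k\|_1+\mathbb E\|P_k-\hat P_k\|_1.$$
By Hoeffding's lemma, shifting softmax scores by $v$ produces a divergence of at most $\|v\|_\infty^2/2$. Apply the chain rule with the regimes included, then marginalize them. This gives $\sum_k\mathbb E\,\mathrm{KL}(P_k\|\tilde P_k)\le M\varepsilon_Q^2/2$. The chain rule also gives $\sum_k\mathbb E\,\mathrm{KL}(P_k\|\hat P_k)\le MR$. Since $M/J\le2\ell$, Pinsker's and Jensen's inequalities imply
$$\bar t:=\frac1J\sum_kt_k\le2\sqrt\ell\,\eta.\tag{9}$$

Now condition on the refresh times inside the block, which have the same law in both models. Both $\tilde P_k$ and $\hat P_k$ become compositions of frozen-regime kernels with anchor $\hat q$. The first kernel is mixed over $\rho_k$ or $\hat\rho_k$, and the later ones over $\nu$ or $\hat\nu$.

With no refresh, the difference is $Q\sigma_k$. With $j\ge1$ refreshes, exchange the kernels one at a time. A shorter run is a marginal of a run of length $\ell$, so Proposition 6 bounds the norm of the difference by $\|Q\sigma_k\|_1+CjN(\sigma)$. The expected number of refreshes is at most $\delta$. Hence
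$$\|\tilde P_k-\hat P_k\|_1\ge(1-2\delta)\|Q\sigma_k\|_1-C\delta N(\sigma).$$
The lower bound in Proposition 6 now gives
$$\mathbb EN(\sigma_k)\lesssim t_k+\delta N(\sigma),\tag{10}$$
with a constant independent of $\ell$.

*Step 2: a coarse bound.* We claim that
$$d\lesssim\eta+L^{-1/2}.\tag{11}$$
Take $\ell=\lceil\max(\ell_0,d^{-2})\rceil$. Since $d$ is bounded, $\ell\lesssim d^{-2}$. If $\ell>L/4$, then (11) follows.

Otherwise let $u$ attain $d$. Take a nonnegative bump $f$ of radius $\ell^{-1/2}$ with $f(\theta_u)=1$. It vanishes at all fitted atoms, so Lemma 5(b) gives
$$\mathbb EN(\sigma_k)\gtrsim\mathbb E\sigma_k(f)\ge\Pr(u_{k\ell+1}=u)\ge(1-\alpha^{k\ell})\pi_0.$$
At least a third of the blocks have $k\ge J/2$, and for these $k\ell\ge M/4\ge L/4$. Averaging (10), and using (9) and $N(\sigma)\le2$, yields
$$1\lesssim\sqrt\ell\,\eta+\ell/L\lesssim\eta/d+1/(d^2L).$$
This proves (11). It also proves the theorem when $\eta\ge L^{-1/2}$. From now on assume $\eta<L^{-1/2}$.

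*Step 3: from filters to stationary weights.* Take $\ell=\lfloor\delta_0L\rfloor$ for a small constant $\delta_0\le1/4$ fixed below. Then choose $L_0$ so that $\ell\ge\ell_0$.

Given the starting history of block $k$, the mean of $\rho_{k+1}$ under $P_k$ is $\alpha^\ell\rho_k+(1-\alpha^\ell)\nu$. The corresponding identity holds for $\hat\rho_{k+1}$ under $\hat P_k$. Replacing $\hat P_k$ by $P_k$ changes that mean by at most $\|P_k-\hat P_k\|_1$. With $x_k=\mathbb E\sigma_k$, we obtain
$$x_{k+1}=\alpha^\ell x_k+(1-\alpha^\ell)\sigma+z_k,\qquad\|z_k\|_1\le t_k.$$
Summing over $0\le k\le J-2$ gives
$$\sigma=\frac{\sum_{k\le J-2}x_k}{J-1}+\frac{x_{J-1}-x_0-\sum_{k\le J-2}z_k}{(J-1)(1-\alpha^\ell)}.$$
We have $1-\alpha^\ell\ge\delta/2$. Since $M\ge L$, we also have $J-1\ge1/(2\delta)$. Using $N(x_k)\le\mathbb EN(\sigma_k)$ and (10),
$$N(\sigma)\lesssim\bar t+\delta N(\sigma)+\frac{J\bar t+\delta N(\sigma)}{(J-1)\delta}\lesssim\bar t/\delta+\delta N(\sigma).$$
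The constants do not depend on $\delta_0$. Fix $\delta_0$ small enough to absorb the last term. By (9), $N(\sigma)\lesssim\sqrt L\,\eta$.

Put $h=(\eta L^{1-K})^{1/n}$. Let $0<b\le L^{-1/2}$, and let $f$ be smooth with $|\partial^kf|\lesssim b^{-|k|}$ for $|k|\le k_0$. The two parts of Lemma 5 give
$$|\sigma(f)|\lesssim(b\sqrt L)^{-n}\sqrt L\,\eta=(h/b)^n.\tag{12}$$

*Step 4: locating the costs.* Use a nonnegative bump of radius $b=\min(d,L^{-1/2})$ at a true atom attaining $d$. Then $\sigma(f)\ge\pi_0$, so (12) gives $b\lesssim h$. By (11) we have $d\lesssim L^{-1/2}$, and therefore
$$d\lesssim h.\tag{13}$$

For $\gamma>0$, now take $b=\min(\gamma,L^{-1/2})$. We claim that
$$d\lesssim h^n/b^{n-1}=\eta\max\{1,(\gamma\sqrt L)^{-(n-1)}\}.\tag{14}$$
Let $C_1$ be a large constant. If $b\le C_1h$, the claim follows from (13).

Otherwise (13) gives $d\le b/4$. The $K$ open balls of radius $b/2$ around the true atoms are disjoint, and each contains a fitted atom. Each thus contains exactly one, which we label $\hat\theta_u$. Let $f$ be a bump supported in the $u$th ball and equal to one within distance $b/4$ of its center. By (12), $|\pi_u-\hat\pi_u|\lesssim C_1^{-n}$, so $\hat\pi_u\ge\pi_0/2$. Applying (12) to each coordinate of $f(\theta)(\theta-\theta_u)/b$ gives
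$$\hat\pi_u|\hat\theta_u-\theta_u|/b\lesssim(h/b)^n.$$
This proves (14). Together, (13) and (14) prove the theorem. □

### B.5 Why memory and persistence matter

**Corollary 8 (Errors determined by the cost context).** *In the setting of Theorem 7, suppose $\hat q_m-q_m=v(\xi_m,\cdot)$ for a fixed function $v$. After enlarging $L_0$,*
$$d\le\|v\|_\infty+C\,\Psi_{\sqrt L}(\sqrt R,\gamma).$$

*Proof.* The fitted model has the same law as the model with anchor $q$ and costs $\hat c_u-v$. Apply Theorem 7 to that model with bound $3B$, and use the triangle inequality. □

**Proposition 9 (A persistence threshold is necessary).** *For every $L\ge1$, take $K=A=2$, one cost context, and $B=\frac12\log(4L)$. There are two models with uniform regime weights such that $\varepsilon_Q=R=0$ at every horizon and $d=B$.*

*Proof.* Put $y=4L$. Let the true regimes give action 1 odds $x_my$ and $x_m/y$, where $\log x_m$ is the anchor contrast. Let $o_m$ be the true pre-action posterior odds of the first regime. Refreshing ensures $1/(2L)\le o_m\le2L$. Define the anchor recursively by
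$$x_m=\frac{o_my-1}{y-o_m}\in\Big[\frac1{4L},4L\Big].$$
The centered anchor and costs are then bounded by $B$. The definition gives $o_m(x_m+y)=1+x_my$, which is equivalent to
$$\frac{o_m}{1+o_m}\,\frac{x_my}{1+x_my}+\frac1{1+o_m}\,\frac{x_m}{x_m+y}=\frac{x_m}{1+x_m}.$$
A fitted model with the same anchor and both costs zero therefore makes identical predictions. Both true costs have norm $B$. □

The threshold $L_0$ in Theorem 7 must thus grow at least like $e^{2B}/4$.

## C Limitations

The results use equal decision gaps and the same $K$ and $L$ in both models. The upper bound requires finite recurrent cost contexts and concerns population fit. Constants are not optimized, so the rates give no numerical verdict on the clinical fits of Anonymous (2027).

The lower bound is a worst-case statement about the regime layer. Its correction is computed from the current anchor, the context, and two $K$-state filters. We do not show that a particular Stage I estimator produces such an error.

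For errors bounded at every history together with exactly equal laws, the bounds match in $\varepsilon$ and $\gamma$ at fixed $L\ge L_0$. In that case the dependence on $L$ is only located between $\Psi_L$ and $\Psi_{\sqrt L}$.
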